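\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\core}{core}

\title{Maximal Regularity Preserves the ReLU Approximation Rate of Every Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong and Kratsios showed that ReLU multilayer perceptrons (MLPs) can approximate a function while keeping its modulus of continuity exactly. Their networks have the same size for all targets with a given modulus, although structured targets admit far smaller unconstrained networks. This leaves a question: \textit{is there a function whose approximation rate gets worse when the network must be as regular as the function itself?}

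For scalar functions in fixed dimension, we show that there is none. If any ReLU MLP of size $S$ approximates an $L$-Lipschitz function on $[0,1]^d$ with uniform error $\eps$, then an exactly $L$-Lipschitz ReLU MLP of size $\eps^{-o(1)}S$ approximates it with error $\eps^{1-o(1)}$. This holds in every $\ell^p$ norm, and likewise for every concave modulus dominated by a H\"older modulus. The Lipschitz statement extends to all norms, and to gradients confined to any convex body, at the additional cost of approximating the support function of the body.

The proof constructs a recursive max--min formula of affine functions. Random priorities make all but $\eps^{-o(1)}$ of its terms irrelevant near any given point, so a small network computes the whole formula exactly.
\end{abstract}

\section{Introduction}

A neural network approximator should be small, and it should be regular. The smallest known constructions \cite{Y18,YZ,SYZ,Nagler} contain very steep linear pieces, whereas robustness and function-space generalization bounds depend on the modulus of continuity. Hong and Kratsios \cite{HK} showed that steep pieces can be avoided. If $f:[0,1]^d\to\R$ has a concave modulus $\omega$ in the $\ell^1$ norm, then an MLP with $\mathcal O(d(n+1)^d)$ parameters and \emph{the same modulus} approximates $f$ within $\omega(d/2n)$. They call this \emph{maximal regularity}.

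That bound uses only the modulus of $f$. Much of approximation theory concerns the savings available when $f$ is smooth, compositional, or otherwise structured. Whether regularity constraints reduce expressivity, the issue raised in \cite[Section 2.1]{HK}, is therefore a question about each individual target.

The obvious way to repair a given network is expensive. Suppose $\Phi$ is within $\eps$ of a $1$-Lipschitz function. Mollifying $\Phi$ at scale $r$ gives Lipschitz constant $1+\mathcal O(\eps/r)$. Rescaling to restore the constant $1$ gives the error bound $\mathcal O(r+\eps/r)$, which is at best $\mathcal O(\sqrt\eps)$. Half of the rate is lost before the mollified function has even been turned into a network.

We show that no part of the rate need be lost. Write
\begin{equation}\label{eq:kappa}
\kappa(\eps)=\exp\Big(C\sqrt{\log(1/\eps)\log\log(1/\eps)}\Big)=\eps^{-o(1)},\qquad 0<\eps<1/4.
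\end{equation}
Call a modulus $\omega$ \emph{admissible} if it is concave, nondecreasing, zero at $0$, and $\mathcal O(r^\beta)$ as $r\downarrow0$ for some $\beta>0$. Examples are $Lr^\alpha$ with $0<\alpha\le1$. A function is \emph{$\omega$-regular} if $|f(x)-f(y)|\le\omega(\|x-y\|)$ on $[0,1]^d$.

\begin{theorem}[Every ReLU Approximator Can Be Made Maximally Regular]\label{thm:intro}
Fix $d$, an $\ell^p$ norm with $1\le p\le\infty$, and an admissible $\omega$. There is a constant $C$ in \eqref{eq:kappa} with the following property. If $f$ is $\omega$-regular and a ReLU MLP $\Phi$ satisfies $\|f-\Phi\|_\infty\le\eps$, then there is an \textbf{$\omega$-regular} ReLU MLP $\Psi$ with
\[
\|f-\Psi\|_\infty\le\kappa(\eps)\,\eps,\qquad \size(\Psi)\le\kappa(\eps)\size(\Phi).
\]
\end{theorem}

Nothing is assumed about the architecture, weights or regularity of $\Phi$. Let $N(f,\eps)$ be the least size of a ReLU MLP within $\eps$ of $f$, and let $N_\omega(f,\eps)$ be the least size of an $\omega$-regular one.

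\begin{corollary}[Equality of Approximation Exponents]\label{cor:rate}
In the setting of Theorem~\ref{thm:intro}, let $\mathcal F$ be any nonempty set of $\omega$-regular functions, possibly a single function. Then
\[
\limsup_{\eps\downarrow0}\ \sup_{f\in\mathcal F}\frac{\log N_\omega(f,\eps)}{\log(1/\eps)}
=\limsup_{\eps\downarrow0}\ \sup_{f\in\mathcal F}\frac{\log N(f,\eps)}{\log(1/\eps)}.
\]
\end{corollary}

\subsection{Technical Contributions: A Max--Min Formula with Few Relevant Terms}

The envelope $x\mapsto\inf_y\{\Phi(y)+\|x-y\|\}$ is $1$-Lipschitz and accurate, but evaluating it takes a global search. We replace it by a recursion on regions of $\R^{d+1}$, the space containing the graph of $f$.

Sample a region on a coarse grid. A sample above the graph certifies that an upward cone lies above the graph, and a sample below it certifies a downward cone. If two grid cells are undecided, the convex region between their cones must be thin, since a sample well inside it would decide one of them. We recurse on these thin regions, rescaling each one affinely. Progress is measured by volume, so the norm needs no smoothness or strict convexity.

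The recursive solutions are combined by maxima and minima, which preserve the Lipschitz constant exactly. The resulting formula is large. We therefore shift the target level of each subproblem according to random priorities. Near any point, branches of high priority then dominate the others, and only $\eps^{-o(1)}$ terms remain.

\subsection{Further Results}

\paragraph{Arbitrary norms and gradient constraints.} Theorem~\ref{thm:main} preserves the constraint $\nabla f\in K$ for any convex body $K$. This covers every norm, and also combined Lipschitz and monotonicity constraints.

\paragraph{Width and depth.} The depth is multiplied by at most $\kappa(\eps)$ and the width increases by at most $\kappa(\eps)$. Thus bounds stated in terms of width and depth transfer too.

\subsection{Organization of Paper}

Section~\ref{s:rel} reviews earlier work and Section~\ref{s:pre} fixes notation. Section~\ref{s:main} states the full theorems, Section~\ref{s:imp} gives consequences, and Section~\ref{s:dis} describes their limits. The proofs are in Section~\ref{s:proofs}.

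\section{Related Literature}\label{s:rel}

\subsection{Approximation with Controlled Regularity}

Besides \cite{HK}, networks with the exact $\ell^1$ or $\ell^\infty$ Lipschitz constant are obtained from McShane-type envelopes in \cite{PZ,HGK}. Their size is proportional to the number of samples. Sobolev-norm approximation \cite{GKP,YYX} controls the Lipschitz constant for smooth targets, but rescaling to the exact constant incurs the error of the gradient, which decays more slowly. Shi, Chen, Huang and Wang \cite{SCHW} approximate $C^s$ functions, for $s>d/2+1$, with error $\mathcal O(D^{-s/d})$, depth $\mathcal O(D\log D)$ and a bounded norm product. Goujon \cite{Goujon} and Murari, Furuya and Sch\"onlieb \cite{MFS} prove universality of networks whose Euclidean Lipschitz bound is enforced layer by layer. These results concern function classes. We know of no earlier theorem that matches the best unconstrained rate of each target.

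\subsection{Local Filters}

Our construction is a \emph{local filter} in the sense of Saks and Seshadhri \cite{SS}, under the promise that the input is uniformly close to a regular function. The closest algorithmic work is that of Jha and Raskhodnikova \cite{JR}, whose Lipschitz filter for the grid $\{1,\dots,n\}^d$ with the $\ell^1$ metric uses $\mathcal O(\log n)^d$ queries. It relies on routing $\ell^1$ geodesics through a few hubs. This has no direct analogue for strictly convex norms, whose geodesics are unique. The filters of \cite{LLRV} are efficient when the range is small relative to the grid spacing, which is not our regime.

\subsection{Borrowed Techniques}

Selecting a few representatives by random priorities goes back to Cohen \cite{Cohen}; see also Miller, Peng and Xu \cite{MPX}. Taking a median over $2d+1$ shifted grids is from \cite{HK}, refining \cite{LSYZ}. We use it for exact computation. Simulation of Boolean circuits by ReLU networks is standard; see for example \cite{VRPS}.

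\section{Preliminaries}\label{s:pre}

\subsection{Notation and Regularity}

We write $X=[0,1]^d$ and $\sigma(y)=\max\{y,0\}$. Uniform norms of functions are taken over $X$. A norm is \emph{absolute} if it is nondecreasing in the absolute value of each coordinate, as every $\ell^p$ norm is.

A \emph{convex body} $K\subset\R^d$ is a compact convex set with nonempty interior. Its support function is $h(v)=\max_{\xi\in K}\langle\xi,v\rangle$. We call $f$ \emph{$K$-Lipschitz} if
\[
f(x')-f(x)\le h(x'-x)\qquad(x,x'\in X).
\]
Equivalently, $f$ is Lipschitz and $\nabla f\in K$ almost everywhere. If $K$ is the dual ball of radius $L$ for a norm, this means $L$-Lipschitz in that norm. Finite maxima and minima of $K$-Lipschitz functions are $K$-Lipschitz.

\subsection{ReLU Multilayer Perceptrons}

A ReLU MLP is a composition of affine maps with $\sigma$ applied coordinatewise between them. Its \emph{depth} is the number of affine maps. Its \emph{width} is the largest number of neurons in a hidden layer. Its \emph{size} is the number of neurons plus the number of nonzero parameters. Parameters are arbitrary real numbers, and regularity refers to the restriction to $X$.

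\section{Main Results}\label{s:main}

\begin{theorem}[Exact Gradient Constraints at Subpolynomial Cost]\label{thm:main}
For each convex body $K\subset\R^d$ there is a constant $C$ in \eqref{eq:kappa} with the following property. Let $f$ be $K$-Lipschitz, and let $\Phi,H$ be ReLU MLPs with
\[
\|f-\Phi\|_\infty\le\eps,\qquad \sup_{[-1,1]^d}|h-H|\le\eps.
\]
Then there is a $K$-Lipschitz ReLU MLP $\Psi$ with $\|f-\Psi\|_\infty\le\kappa\eps$, where $\kappa=\kappa(\eps)$, and
\begin{equation}\label{eq:size}
\begin{aligned}
\size(\Psi)&\le\kappa\,(\size(\Phi)+\size(H)),\\
\dep(\Psi)&\le\kappa\,(\dep(\Phi)+\dep(H)),\\
\wid(\Psi)&\le\kappa+\max\{\wid(\Phi),\wid(H)\}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{theorem}[Concave Moduli]\label{thm:omega}
For each absolute norm on $\R^d$ and each admissible $\omega$ there is a constant $C$ with the following property. Let $f$ be $\omega$-regular, let $\Phi$ be a ReLU MLP with $\|f-\Phi\|_\infty\le\eps$, and let the ReLU MLP $H$ approximate the norm within $\eps^C$ on $[-1,1]^d$. Then there is an $\omega$-regular ReLU MLP $\Psi$ satisfying $\|f-\Psi\|_\infty\le\kappa(\eps)\eps$ and \eqref{eq:size}.
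\end{theorem}

The network $H$ only supplies rounded values of the support function or norm, and it need not be regular. If these values can be computed to $b$ digits by Boolean circuits of size $b^{\mathcal O(1)}$, the proofs can use those circuits instead, and \emph{the terms involving $H$ disappear}. This applies to every fixed $\ell^p$ norm, with $\mathcal O(b)$ digits of $p$ built into the circuit. Hence Theorem~\ref{thm:omega} gives Theorem~\ref{thm:intro}.

\section{Implications of the Main Results}\label{s:imp}

\subsection{Transfer of Known Rates}

Corollary~\ref{cor:rate} upgrades any polynomial uniform approximation rate without reference to its proof. For example, functions in a $C^s$ ball have approximators of size $\eps^{-d/(2s)+o(1)}$ \cite{YZ,Nagler}. Those that are $L$-Lipschitz in an $\ell^p$ norm therefore have exactly $L$-Lipschitz approximators of that size. The same applies to the rates for compositional functions in \cite{SH}. The choice $K=\{\xi\ge0:\|\xi\|_2\le L\}$ in Theorem~\ref{thm:main}, for which $h(v)=L\|\sigma(v)\|_2$, preserves coordinatewise monotonicity together with the Euclidean Lipschitz constant.

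\subsection{Removing an Additive Defect}

Hong and Kratsios also consider discontinuous moduli such as $\eps+Lr$, and their approximators keep that modulus. For networks, the additive term can be removed.

\begin{corollary}[Almost Regular Networks Are Close to Regular Networks]\label{cor:defect}
Fix an $\ell^p$ norm and an admissible $\omega$. Suppose a ReLU MLP satisfies $|\Phi(x)-\Phi(y)|\le\eps+\omega(\|x-y\|)$ on $X$. Then $\Phi$ is within $\kappa(\eps)\eps$ of an $\omega$-regular ReLU MLP of size at most $\kappa(\eps)\size(\Phi)$.
\end{corollary}

\section{Discussion}\label{s:dis}

\subsection{The Remaining Overhead}

The theorems settle the exponent of the rate. We do not know whether $\kappa$ can be replaced by a power of $\log(1/\eps)$ in every norm. The constant $C$ depends on $d$, so these are results for fixed dimension.

\subsection{Scope of the Regularity Guarantee}

The regularity of $\Psi$ is a property of the function it computes, as in the function-space generalization bound of \cite{HK}. It is not certified by a product of weight norms, and we retain neither the weight restrictions nor the grid interpolation of \cite{HK}. Our proof uses the order on $\R$ and does not cover nonexpansive maps into Euclidean spaces of higher dimension.

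\section{Proofs}\label{s:proofs}

\subsection{Additional Notation}

Until the end of Section~\ref{s:filter}, $K$ lies in the unit $\ell^1$ ball and has $0$ in its interior. Thus $K$-Lipschitz functions are $1$-Lipschitz for $\|\cdot\|_\infty$. Implicit constants depend on $d$ and $K$. We fix $\delta=2^{-b}$, with $b$ a sufficiently large integer, and assume
\begin{equation}\label{eq:H}
|H-h|\le\delta b^{-3d}\quad\text{on }[-1,1]^d.
\end{equation}
The letter $\kappa$ denotes a quantity $\exp(\mathcal O(\sqrt{b\log b}))$ that may change from line to line.

Put $n=d+1$ and $Z=X\times[-2,2]$. For $z=(x,t)\in\R^n$ let
\[
\lambda_\xi(z)=\langle\xi,x\rangle-t,\qquad \psi(z)=h(x)-t=\max_{\xi\in K}\lambda_\xi(z).
\]
If $f$ is $K$-Lipschitz, its \emph{margin} $m(x,t)=t-f(x)$ satisfies
\begin{equation}\label{eq:margin}
m(z)\le m(z')+\psi(z'-z)\qquad(z,z'\in Z).
\end{equation}

A \emph{procedure of cost $\Lambda$} is a Boolean circuit with at most $\Lambda$ wires that may contain \emph{query gates}. A query gate receives the digits of a dyadic point and returns the value of $\Phi$ or $H$ there, rounded down to a prescribed dyadic precision. An algorithm that makes such queries, uses $\Lambda$ fixed advice bits and runs for $\Lambda$ steps gives a procedure of cost $\Lambda^{\mathcal O(1)}$. A \emph{formula} is an expression built by maxima and minima from affine functions with dyadic coefficients.

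\subsection{Computational Lemmata}

\begin{lemma}[Local Formulas Give an Exact Network]\label{lem:compile}
Let $\eta<1$ be a power of two and let $g:X\to\R$. Suppose a procedure of cost $\Lambda$, given $x_0\in X\cap\eta\Z^d$, outputs a formula equal to $g$ on $\{x\in X:\|x-x_0\|_\infty\le\eta\}$. Then $g$ is the restriction of a ReLU MLP satisfying \eqref{eq:size} with $\Lambda^{\mathcal O(1)}$ in place of $\kappa$.
\end{lemma}

\begin{proof}
We build one network for each $r\in\{0,\dots,2d\}$. Put $\tau=1/(2d+1)$ and $y_i=x_i/\eta+r\tau$. The ramp $\varrho(y)=\sigma(y/\tau+1)-\sigma(y/\tau)$ equals $1$ for $y\ge0$ and $0$ for $y\le-\tau$. Starting from $y=y_i$, perform the updates
\[
\beta_j=\varrho(y-2^j),\qquad y\leftarrow y-2^j\beta_j\qquad (j=\log_2(1/\eta),\dots,0).
\]
They produce the digits of $\lfloor y_i\rfloor$, unless the fractional part of $y_i$ lies in $(1-\tau,1)$. Call $r$ \emph{bad} for $x$ if some $y_i$ has such a fractional part. Each coordinate makes at most one $r$ bad. If $r$ is not bad, we obtain the digits of the point $x_0=\eta(\lfloor y_i\rfloor)_i\in X$, and $\|x-x_0\|_\infty\le\eta$.

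Next simulate the procedure, using $1-\beta$ for negation and $\sigma(\beta+\beta'-1)$ for conjunction. A query gate is a copy of $\Phi$ or $H$ followed by an affine map and digit extraction. The gate has finitely many possible inputs, so a sufficiently steep ramp makes this extraction exact on all of them.

Then evaluate the output formula at the real point $x$. If $\beta\in\{0,1\}$ and $|y|\le B$, we have
\[
\beta y=\sigma(y+B(\beta-1))-\sigma(-y+B(\beta-1)).
\]
This identity lets a fixed network evaluate an affine function from the digits of its coefficients. It also lets the network select any previously computed value using indicator bits. Since maxima and minima of two numbers are ReLU networks, the formula can be evaluated instruction by instruction in size $\Lambda^{\mathcal O(1)}$.

At every $x\in X$, at least $d+1$ of the $2d+1$ networks output exactly $g(x)$. Their median is therefore $g(x)$, and the median is a fixed max--min expression. Run all modules in sequence, carrying the $\Lambda^{\mathcal O(1)}$ stored values through each layer by $y=\sigma(y)-\sigma(-y)$. Since depth is at most size, this gives all three bounds.
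\end{proof}

\begin{lemma}[Geometric Subroutines]\label{lem:geo}
The following tasks can be performed with queries to $H$, in time polynomial in $b$ and the input length.
\begin{enumerate}
\item[(a)] Given a rational $w\in[-8n,8n]^n$, compute $\tilde\psi(w)$ with $|\tilde\psi(w)-\psi(w)|\le\delta$.
\item[(b)] Given a rational parallelepiped $Y\subset[-8n,8n]^n$, compute a dyadic $\xi\in K$ with $\mathcal O(b)$ digits such that $\min_Y\lambda_\xi\ge\min_Y\psi-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity and \eqref{eq:H}, we can evaluate $h$ on $[-8n,8n]^d$ with error $\mathcal O(\gamma)$, where $\gamma=\delta b^{-3d}$. This proves (a).

For (b) we use ternary search. Let $G$ be convex and $\mathcal O(1)$-Lipschitz on $[-1,1]$, and suppose it can be evaluated with error $\gamma'\ge\gamma$. Evaluate it at the two trisection points of the current interval, and discard the outer third next to the point $y$ with the larger estimate. By convexity, $G\ge G(y)-2\gamma'$ on the discarded third. So the minimum over the current interval rises by at most $2\gamma'$. After $\mathcal O(b)$ steps we have a minimizer up to error $\mathcal O(b\gamma')$ in value. Partial minimization preserves convexity and the Lipschitz bound. Nesting the search therefore handles $[-1,1]^d$ with $\mathcal O(b^d)$ evaluations and error $\mathcal O(b^d\gamma')$.

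In particular, we can evaluate the $\ell^1$ distance from $\xi$ to $K$,
\[
D(\xi)=\max_{\|v\|_\infty\le1}\{\langle\xi,v\rangle-h(v)\},
\]
with error $\mathcal O(b^d\gamma)$. By the minimax theorem, $V:=\min_Y\psi=\max_{\xi\in K}\min_Y\lambda_\xi$. The concave function $\min_Y\lambda_\xi-(8n+1)D(\xi)$ is at most $V-D(\xi)$, and it attains the value $V$ on $K$. Maximizing it over $[-1,1]^d$ gives a point $\xi$ with $D(\xi)\le\gamma''$ and $\min_Y\lambda_\xi\ge V-\gamma''$, where $\gamma''$ is a constant multiple of $b^{2d}\gamma$.

Let $K$ contain the $\ell^1$ ball of radius $r_0$ about $0$. Multiply $\xi$ by $1-2\gamma''/r_0$ and round with $\ell^1$ error at most $\gamma''$. The result lies in $K$ by convexity. The total loss is $\mathcal O(\gamma'')\le\delta$.
\end{proof}

\subsection{An Order-Preserving Lipschitz Filter}\label{s:filter}

\begin{proposition}\label{prop:filter}
There is a random operator $\T$ taking arbitrary functions $\varphi:X\to\R$ to $K$-Lipschitz functions, such that:
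\begin{enumerate}
\item[(i)] For every realization, $\varphi\le\varphi'$ implies $\T\varphi\le\T\varphi'$.
\item[(ii)] If $f$ is $K$-Lipschitz, $|f|\le1$ and $\|\varphi-f\|_\infty\le\delta$, then $\|\T\varphi-f\|_\infty\le\kappa\delta$ for every realization.
\item[(iii)] Under the hypotheses of (ii), suppose procedures of cost polynomial in $b$ and the input length compute $\varphi$ exactly, as a rational number, at rational points. Then with probability at least $1-\delta$, the function $\T\varphi$ is the restriction of a ReLU MLP satisfying \eqref{eq:size}.
\end{enumerate}
\end{proposition}

\begin{proof}
Set
\[
R=2^{\lceil\sqrt{b\log b}\rceil},\qquad M=R^n,\qquad \eta=\frac{\delta}{16M}.
\]
Let $k$ be the least integer with $4R^{-k/2}<\delta^n$. Then $k=\mathcal O(\sqrt{b/\log b})$ and $R^k=2^{\mathcal O(b)}$. Let $A=C_1b$, with an integer constant $C_1$ chosen in Step 6, and put
\[
E_j=8\delta(4A)^{k-j}\qquad(0\le j\le k).
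\]
Then $E_0\le\kappa\delta\le1/2$.

\medskip\noindent\textbf{Step 1: Cells and the regions between them.}
Let $P$ be a rational parallelepiped of $\ell^\infty$ diameter at most $8n$, given as an affine image of $[-1,1]^n$. Dividing each edge into $R$ equal parts gives $M$ closed \emph{cells} $Q=c_Q+Q_0$, where $Q_0=-Q_0$. The centers $c_Q$ that lie in $Z$ are the \emph{samples}. For a cell $Q$ and a sample $s$, write
\begin{align*}
Q\prec s&\quad\text{if }\tilde\psi(s-z)\le6\delta\text{ for every vertex $z$ of }Q,\\
s\prec Q&\quad\text{if }\tilde\psi(z-s)\le6\delta\text{ for every vertex $z$ of }Q.
\end{align*}
Apply Lemma~\ref{lem:geo}(b) to $Q'-Q$ for every ordered pair of cells, and let $\Pi\subset K$ be the set of slopes obtained. With $\lceil\cdot\rceil_\delta$ and $\lfloor\cdot\rfloor_\delta$ denoting rounding to $\delta\Z$, define
\[
u_Q(x)=\max_{\xi\in\Pi}\Big(\langle\xi,x\rangle-\big\lceil\max_Q\lambda_\xi\big\rceil_\delta\Big),\qquad
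v_Q(x)=\min_{\xi\in\Pi}\Big(\langle\xi,x\rangle-\big\lfloor\min_Q\lambda_\xi\big\rfloor_\delta\Big).
\]
These functions are $K$-Lipschitz, and $u_Q(x)\le t\le v_Q(x)$ for $(x,t)\in Q$. Define the polytope
\[
W(Q,Q')=\{(x,t)\in P\cap Z:\ u_Q(x)-3\delta\le t\le v_{Q'}(x)+3\delta\}.
\]
If it has empty interior, put $P(Q,Q')=\emptyset$. Otherwise choose vertices $w_0,\dots,w_n$ of it that span a simplex $\Sigma$ of largest volume, breaking ties by a fixed rule, and put
\[
P(Q,Q')=\Big\{w_0+\sum_{i=1}^n\alpha_i(w_i-w_0):|\alpha_i|\le1\Big\}.
\]
By Cramer's rule and maximality, this parallelepiped contains $W(Q,Q')$. Its volume is $2^nn!\vol(\Sigma)$. Its diameter is at most $8n$, because $Z$ has diameter $4$. Nothing in this step depends on $\varphi$.

\medskip\noindent\textbf{Step 2: The formula.}
For each level $j<k$ and each of the $M$ cell positions, independently draw:
\begin{itemize}
\item a \emph{priority} $\pi=\min\{G,A\}$, where $\mathbb P(G\ge i)=2^{-i}$ for $i=0,1,\dots$;
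\item an \emph{offset} $\zeta$, uniform on $\{\delta/M,2\delta/M,\dots,\delta\}$.
\end{itemize}
A \emph{node} is a triple $(j,P,\theta)$ with $\theta\in\R$. Its cells receive the priorities $\pi_Q$ and offsets $\zeta_Q$ of level $j$. A sample $(x,t)$ is \emph{low} if $t-\varphi(x)\le\theta$, and \emph{high} otherwise. A cell $Q$ is a \emph{row} unless $Q\prec s$ for some low sample $s$. It is a \emph{column} unless $s\prec Q$ for some high sample $s$. A cell may be both.

If $j=k$ or $P=\emptyset$, the node is a leaf and its function is $g=0$. Otherwise each row $Q$ and column $Q'$ determine the child
\[
\big(j+1,\ P(Q,Q'),\ \theta_{Q,Q'}\big),\qquad \theta_{Q,Q'}=\theta+3E_{j+1}(\pi_{Q'}-\pi_Q).
\]
Write $g_{Q,Q'}$ for the function of that child. The function of the node is
\begin{equation}\label{eq:formula}
g=\min\Big\{3,\ \min_{\text{rows }Q}\max\Big\{u_Q-\zeta_Q,\ \max_{\text{columns }Q'}\min\{v_{Q'}+\zeta_{Q'},\,g_{Q,Q'}\}\Big\}\Big\},
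\end{equation}
where minima and maxima over empty sets are omitted. Let $\T\varphi$ be the function of the root $(0,Z,0)$. It is $K$-Lipschitz, since all its slopes lie in $K$.

Increasing $\varphi$ can only turn high samples into low ones. This removes rows and adds columns. The triple defining each child is independent of $\varphi$, so (i) follows from \eqref{eq:formula} by downward induction on $j$.

From now on, fix $\varphi$ and $f$ as in (ii), and consider only the root and its descendants.

\medskip\noindent\textbf{Step 3: Volumes shrink.}
We claim that for a row $Q$ and a column $Q'$, the set $W=W(Q,Q')$ contains no translate of $5Q_0$.

Put $r_\xi=\max_{Q_0}\lambda_\xi$. Take $q\in W$ and a cell $Q^*\ni q$. Every $\xi\in\Pi$ satisfies $\lambda_\xi(q)\le\max_Q\lambda_\xi+4\delta$, and hence $\min_{Q^*-Q}\lambda_\xi\le4\delta$. Using the slope computed for $Q^*-Q$, we find $w\in Q^*-Q$ with $\psi(w)\le5\delta$. Since $q-c_Q-w\in3Q_0$, this proves the first inequality in
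\begin{equation}\label{eq:thin}
\lambda_\xi(q-c_Q)\le5\delta+3r_\xi,\qquad \lambda_\xi(c_{Q'}-q)\le5\delta+3r_\xi\qquad(q\in W,\ \xi\in K).
\end{equation}
The second follows in the same way from $\lambda_\xi(q)\ge\min_{Q'}\lambda_\xi-4\delta$, using the slope computed for $Q'-Q^*$.

Suppose $y+5Q_0\subset W$. The center $s$ of a cell containing $y$ satisfies $s+4Q_0\subset W$, so $s$ is a sample. Maximizing each left side of \eqref{eq:thin} over $q\in s+4Q_0$ gives
\[
\lambda_\xi(s-c_Q)+r_\xi\le5\delta,\qquad\lambda_\xi(c_{Q'}-s)+r_\xi\le5\delta\qquad(\xi\in K).
\]
Thus $\psi(s-z)\le5\delta$ for $z\in Q$, and $\psi(z-s)\le5\delta$ for $z\in Q'$. So $Q\prec s\prec Q'$. If $s$ is low, $Q$ is not a row, and if $s$ is high, $Q'$ is not a column. This proves the claim.

In coordinates where $P=[-1,1]^n$, the simplex $\Sigma\subset W$ therefore has inradius at most $5\sqrt n/R$. Its surface area is bounded, so its volume is $\mathcal O(1/R)$. For large $b$ we obtain
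\[
\vol P(Q,Q')\le R^{-1/2}\vol P.
\]
Every node of level $k$ consequently has $\vol P<\delta^n$.

\medskip\noindent\textbf{Step 4: Accuracy.}
Define
\[
\core(P)=\{z\in Z:\ Z\cap(z+[-\delta,\delta]^n)\subset P\}.
\]
The root has core $Z$. A nonempty core forces $\vol P\ge\delta^n$, so every leaf has empty core.

At $z=(x,t)\in Z$, call a row $Q$ \emph{active} if $t\ge u_Q(x)-\zeta_Q$. Call a column $Q'$ \emph{active} if $t<v_{Q'}(x)+\zeta_{Q'}$. Formula \eqref{eq:formula} says that
\begin{equation}\label{eq:game}
t\ge g(x)\iff\text{some active row $Q$ has }t\ge g_{Q,Q'}(x)\text{ for all active columns }Q'.
\end{equation}
If $z\in\core(P)$ and $Q,Q'$ are active, then $Z\cap(z+[-\delta,\delta]^n)\subset W(Q,Q')$. Indeed, the offsets are at most $\delta$, and $u_Q,v_{Q'}$ are $1$-Lipschitz for $\|\cdot\|_\infty$. So $z$ lies in the core of that child.

We show by downward induction that, for $z\in\core(P)$,
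\begin{equation}\label{eq:acc}
m(z)>\theta+E_j\ \Longrightarrow\ t\ge g(x),\qquad m(z)<\theta-E_j\ \Longrightarrow\ t<g(x).
\end{equation}
This is vacuous at leaves. At another node, let $Q^*$ be a cell containing $z$. If $Q^*$ is not a row, then convexity of $\psi$ gives $\psi(s-z)\le7\delta$ for some low sample $s$, and \eqref{eq:margin} gives $m(z)\le\theta+8\delta$. Similarly, if $Q^*$ is not a column, then $m(z)\ge\theta-8\delta$. Note also that
\[
|\theta_{Q,Q'}-\theta|+E_{j+1}\le(3A+1)E_{j+1}\le E_j.
\]

If $m(z)>\theta+E_j$, then $Q^*$ is an active row. By induction, $t\ge g_{Q^*,Q'}(x)$ for every active column $Q'$. If $m(z)<\theta-E_j$, then $Q^*$ is an active column. By induction, $t<g_{Q,Q^*}(x)$ for every active row $Q$. In both cases \eqref{eq:game} gives \eqref{eq:acc}.

At the root, $|f|+E_0<2$, so \eqref{eq:acc} yields $\|\T\varphi-f\|_\infty\le E_0$. This proves (ii).

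\medskip\noindent\textbf{Step 5: Pruning.}
Fix $z_0=(x_0,t_0)\in Z\cap\eta\Z^n$, and let $U=z_0+[-3\eta,3\eta]^n$. The \emph{clearance} of a row $Q$ is $t_0-u_Q(x_0)+\zeta_Q$. That of a column $Q'$ is $v_{Q'}(x_0)+\zeta_{Q'}-t_0$. Call a row or column \emph{sure} if its clearance exceeds $6\eta$, and \emph{borderline} if its clearance lies in $[-6\eta,6\eta]$. Sure rows and columns are active throughout $U\cap Z$. Those that are neither sure nor borderline are inactive there.

Keep all borderline rows, and those sure rows whose priority is highest among the sure rows. Do the same for columns. Let $g^{z_0}$ be given by \eqref{eq:formula} with only the kept rows and columns, at every level. We claim that
\begin{equation}\label{eq:prune}
t\ge g(x)\iff t\ge g^{z_0}(x)\qquad\text{for }z=(x,t)\in U\cap\core(P).
\end{equation}
The point $z$ lies in the core of every child given by an active row and an active column. By induction, pruning inside these children does not change the indicators $\chi(Q,Q')=\mathbf 1\{t\ge g_{Q,Q'}(x)\}$.

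Consider two such children whose thresholds satisfy $\theta_1\le\theta_2-3E_{j+1}$. If the second has $\chi=1$, then \eqref{eq:acc} gives
\[
m(z)\ge\theta_2-E_{j+1}>\theta_1+E_{j+1},
\]
so the first has $\chi=1$ as well. Hence, in the matrix $\chi$, a row of strictly higher priority is entrywise at least as large. A column of strictly higher priority is entrywise at most as large.

Every row whose priority is highest among the active rows is kept, since it is either borderline or of highest priority among the sure rows. The same holds for columns. Deleting active columns therefore changes no row minimum, and deleting active rows does not change the largest row minimum. By \eqref{eq:game}, this proves \eqref{eq:prune}.

\medskip\noindent\textbf{Step 6: Few rows and columns are kept.}
Condition on the random choices at levels below $j$. This determines the nodes of level $j$, together with their rows and columns. Fix one such node and a point $z_0$.

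Since $12\eta<\delta/M$, the rows are borderline independently, each with probability at most $1/M$. So more than $A$ are borderline with probability at most $\binom MA M^{-A}\le1/A!$.

Now also condition on the offsets, which fixes the sure rows. Generate their untruncated priorities by tossing coins in rounds, each row leaving at its first tail. Once exactly $i$ rows remain, the probability that they all leave together is $2^{-i}/(1-2^{-i})\le2^{1-i}$. So more than $A$ tie for the highest value with probability at most $2^{1-A}$. Truncation at $A$ changes some priority with probability at most $M2^{-A}$. The same bounds hold for columns.

There are at most $kM^{2k}$ non-leaf nodes and $\mathcal O(\eta^{-n})$ points $z_0$. Their product is $2^{\mathcal O(b)}$, with a constant independent of $C_1$. Choose $C_1$ large. By a union bound, with probability at least $1-\delta$, every node keeps at most $2A$ rows and $2A$ columns for every $z_0$.

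\medskip\noindent\textbf{Step 7: The network.}
Fix such a realization and store its priorities and offsets, at most $\kappa$ bits, as advice. For each $z_0$, the pruned tree has at most $(k+1)(2A)^{2k}\le\kappa$ nodes, and it can be generated from the root downwards.

Each node takes $R^{\mathcal O(1)}$ arithmetic operations, evaluations of $\varphi$, and calls to Lemma~\ref{lem:geo}. In particular, the vertices of $W$ and the simplex $\Sigma$ are found by enumeration, since $n$ is fixed. A vertex solves $n$ of the defining equations of $W$, so bit lengths grow by at most a constant factor per level. They remain below $2^{\mathcal O(k)}b\le\kappa$. The coefficients of the formula itself are dyadic with $\mathcal O(b)$ digits. Thus a procedure of cost $\kappa$ produces the pruned root formula $g^{z_0}$.

Let $g=\T\varphi$, so that $|g|\le3/2$ on $X$. By \eqref{eq:prune}, we can decide whether $t_0\ge g(x_0)$ at any grid point $z_0$. Given $x_0$, binary search finds $t_0\in\eta\Z$ with $|t_0-g(x_0)|\le\eta$. Suppose $x\in X$ and $\|x-x_0\|_\infty\le\eta$. Then $|g(x)-t_0|\le2\eta$, while \eqref{eq:prune} holds for all $t$ with $|t-t_0|\le3\eta$. This forces $g^{z_0}(x)=g(x)$. Lemma~\ref{lem:compile} now proves (iii).
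\end{proof}

\subsection{Proof of the Main Result (Theorem~\ref{thm:main})}

\begin{proof}
We may assume that $\eps$ is small, since otherwise an affine function suffices after increasing $C$. Subtract a linear function from $f,\Phi,h,H$ and rescale, so that $K$ lies in the unit $\ell^1$ ball with $0$ in its interior. Subtract $f(0)$ from $f$ and $\Phi$, so that $|f|\le1$. These operations and their inverses affect only constants.

Let $b$ be the largest integer with $2^{-b}b^{-3d}\ge\eps$, and let $\delta=2^{-b}$. Then \eqref{eq:H} holds and $\delta=\mathcal O(\eps\log^{3d}(1/\eps))$. Define $\varphi(x)$ by rounding $x$ down to $(\delta/4)\Z^d$, applying $\Phi$, and rounding down to $(\delta/4)\Z$. Then $\|\varphi-f\|_\infty\le\eps+\delta/2\le\delta$, and $\varphi$ is computed with one query. Take $\Psi$ from Proposition~\ref{prop:filter}(iii). Its error is bounded by part (ii).
\end{proof}

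\subsection{Proof for Concave Moduli (Theorem~\ref{thm:omega})}

Because the filter preserves order, its average over translations nearly preserves $\omega$. We mix such averages for several Lipschitz constants. At each distance that needs it, one of them leaves enough slack to absorb the errors of the others.

\begin{proof}
We may assume that $\omega\not\equiv0$ and that $\eps$ is a small power of two. Implicit constants may now depend on $\omega$. Rescale so that $\|v\|\le\|v\|_\infty$ and $\omega(1)=1$, and arrange that $f(0)=0$. Replacing $\omega$ by $\min\{\omega,1\}$ changes nothing on $X$. Let $K$ be the dual unit ball.

Coordinatewise clipping onto $X$ is nonexpansive for an absolute norm. Composing with it extends $f$ to an $\omega$-regular function on $\R^d$ with $|f|\le1$.

\medskip\noindent\textbf{Step 1: Slopes.}
Put $a_j=2^{j+6}\eps$ for $0\le j\le J$, where $J$ is the least index with $a_J\ge1$. Let $L_j^*$ be the least $L\ge0$ such that $\omega(r)\le a_j+Lr$ for all $r$. Round it down to $L_j\in\eps\Z$. Admissibility gives $L_j\le L_0\le\eps^{-\mathcal O(1)}$. For every $r>0$,
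\begin{equation}\label{eq:slack}
L_0r\le\omega(r)\qquad\text{or}\qquad L_jr\le\omega(r)-a_j/2\ \text{ for some }j.
\end{equation}
To see this, take a supporting line of $\omega$ at $r$, with intercept $a\in[0,1]$ and slope $L$. If $a_j\ge a$, then $L_j\le L$, so $L_jr\le\omega(r)-a$. Use $j=0$ if $a\le a_0$, and otherwise use the index with $a_{j-1}<a\le a_j$.

Choose a power of two $\rho$ with $\eps^{\mathcal O(1)}\le\rho\le\eps$, $\omega(\rho)\le\eps$ and $L_0\rho\le\eps$. Define $\varphi$ on $\R^d$ by clipping onto $X$, rounding down to $\rho\Z^d$, applying $\Phi$, and rounding down to $\eps\Z$. Then $|\varphi-f|\le3\eps$, so
\begin{equation}\label{eq:phi}
\varphi(y+v)\le\varphi(y)+\omega(\|v\|)+6\eps\qquad(y,v\in\R^d).
\end{equation}
Since $\omega$ is constant beyond $1$, we have $\omega(r)\le2a_j+L_jr$ for all $r$. Hence the $L_j$-Lipschitz function $f_j(x)=\inf_y\{f(y)+L_j\|x-y\|\}$ satisfies $|f_j|\le1$ and $|f_j-f|\le2a_j$.

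\medskip\noindent\textbf{Step 2: Randomly translated filters.}
We construct random $L_j$-Lipschitz functions $F_j$ on $X$ with
\begin{equation}\label{eq:Fj}
\|F_j-f\|_\infty\le\kappa a_j,\qquad \E F_j(x')-\E F_j(x)\le\omega(\|x'-x\|)+8\eps\quad(x,x'\in X\cap\rho\Z^d).
\end{equation}
If $L_j=0$, take $F_j=0$. Otherwise put $B=\eps^{-3}$ and $S=BL_j\ge\eps^{-2}$. Let $\delta_j$ be the least power of two that is at least $3a_j/S$. Then $\eps^{\mathcal O(1)}\le\delta_j\le12\eps^2$, so \eqref{eq:H} holds at precision $\delta_j$ if $C$ is large. Let $\T_j$ be the filter at this precision. For $u\in[0,3/4]^d$ and $c\in[0,1/2]$, define
\[
\varphi_{u,c}(y)=\frac{\varphi(B(y-u))}{S}+c,\qquad F_j^{u,c}(x)=S\big((\T_j\varphi_{u,c})(u+x/B)-c\big).
\]
The same rescaling of $f_j$ is $K$-Lipschitz, is bounded by $1$, and is within $\delta_j$ of $\varphi_{u,c}$. By Proposition~\ref{prop:filter}, $F_j^{u,c}$ is $L_j$-Lipschitz and within $\kappa a_j$ of $f$ on $X$.

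Let $F_j=F_j^{u,c}$, where $u,c,\T_j$ are independent, $u$ is uniform on $[1/4,1/2]^d\cap(\rho/B)\Z^d$, and $c$ is uniform on $[0,1/4]\cap(\eps/S)\Z$.

Given grid points $x,x'$, let $\Delta$ be $\omega(\|x'-x\|)+6\eps$ rounded up to $\eps\Z$. Put $u'=u+(x'-x)/B$ and $c'=c+\Delta/S$. By \eqref{eq:phi}, we have $\varphi_{u,c}\le\varphi_{u',c'}$. Since $u+x'/B=u'+x/B$, order preservation gives
\[
F_j^{u,c}(x')\le F_j^{u',c'}(x)+\Delta.
\]
The shift from $(u,c)$ to $(u',c')$ preserves the lattices and has length $\mathcal O(\eps^2)$. The two laws therefore differ by $\mathcal O(\eps^2)$ in total variation. The functions are bounded by $\kappa$, and $\mathcal O(\kappa\eps^2)\le\eps$. Taking expectations proves \eqref{eq:Fj}.

\medskip\noindent\textbf{Step 3: Mixing and sampling.}
Let $\mu_j=2^{-j-1}$ for $j<J$ and $\mu_J=2^{-J}$. These weights sum to $1$ and satisfy $32\eps\le\mu_ja_j\le64\eps$. Every realization of $F=\sum_j\mu_jF_j$ is therefore $L_0$-Lipschitz and within $\kappa\eps$ of $f$.

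Let $\Psi$ be the average of $N$ independent copies of $F$. By Hoeffding's inequality and a union bound over $\eps^{-\mathcal O(1)}$ points, some $N\le\kappa$ gives $|\Psi-\E F|\le\eps$ on $X\cap\rho\Z^d$ with probability at least $3/4$. The probability that the conclusion of Proposition~\ref{prop:filter}(iii) fails for some summand is at most $12N(J+1)\eps^2<1/4$. Fix an outcome with the stated accuracy and no such failure. Computing the summands in sequence realizes $\Psi$ by an MLP satisfying \eqref{eq:size}. Also $\|\Psi-f\|_\infty\le\kappa\eps$.

It remains to check regularity. Take distinct $x,x'\in X$ and let $r=\|x'-x\|$. If $L_0r\le\omega(r)$, the Lipschitz bound on $\Psi$ suffices. Otherwise take $j$ from \eqref{eq:slack}, and round both points down to $\rho\Z^d$. This changes each value of $\Psi$ by at most $\eps$, and changes their distance by at most $\rho$. Replace $\Psi$ by $\E F$ at the rounded points. Using the Lipschitz bound for $F_j$ and \eqref{eq:Fj} for the other indices, we get
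\begin{align*}
\Psi(x')-\Psi(x)&\le4\eps+(1-\mu_j)(\omega(r)+9\eps)+\mu_j(L_jr+\eps)\\
&\le\omega(r)+13\eps-\mu_ja_j/2\ \le\ \omega(r).
\end{align*}
Exchanging $x$ and $x'$ completes the proof.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Clearly $N\le N_\omega$. Fix $\tau>0$ and put $\eps'=\eps^{1+\tau}$. For small $\eps$ we have $\kappa(\eps')\le\eps^{-\tau}$. Theorem~\ref{thm:intro} then gives $N_\omega(f,\eps)\le\eps^{-\tau}N(f,\eps^{1+\tau})$ for all $f\in\mathcal F$. Take logarithms, let $\eps\downarrow0$, and then let $\tau\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:defect}]
The function $f(x)=\inf_{y\in X}\{\Phi(y)+\omega(\|x-y\|)\}$ is $\omega$-regular, because $\omega$ is nondecreasing and subadditive. The hypothesis gives $\Phi-\eps\le f\le\Phi$. Apply Theorem~\ref{thm:intro} and increase $C$.
\end{proof}

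\end{document}
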